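\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{A Short Proof of ADMM Tracking for\\ Distributed Dynamic Beam-forming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Maros and
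Jald\'en: with one iteration per channel change, the alternating direction
method of multipliers (ADMM) tracks the minimum power down-link beam-formers of
a multi-cell network, provided that the channels move slowly within a compact
strictly feasible set. We use the optimality condition of the ADMM sub-problem
three times: at a strictly feasible point, at the neighboring iterate, and at
the optimum. No optimal multiplier, duality theory, continuity of minimizers or
convergence theorem for ADMM is needed. The argument also shows that the squared
tracking error is $O(\delta^{1/4})$ for channel increments of size $\delta$,
with a constant that does not depend on the initialization.
\end{abstract}

\begin{IEEEkeywords}
ADMM, beam-forming, dynamic optimization, Slater's condition, second-order cone
programming (SOCP)
\end{IEEEkeywords}

\section{Introduction}

Base stations that coordinate their transmissions can meet the signal to
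interference and noise ratio (SINR) targets of their users with less power. For
fixed channels, the best beam-formers solve a second-order cone program (SOCP)
\cite{BO,WES}, and the alternating direction method of multipliers (ADMM) finds
them from local channel knowledge and an exchange of interference values
\cite{Shen,Joshi}. Since channels fade while the algorithm runs, one would like
to know that a single iteration per channel change is enough to stay near the
moving optimum.

Tracking results that rest on linear convergence, such as \cite{LR}, do not
settle this question. The decomposed problem is not strongly convex, and its
constraints move with the channel. The answer is due to Maros and Jald\'en
\cite[Theorem~1]{MJ}, who showed that the beam-forming error and the SINR loss
can be made arbitrarily small if the channels vary slowly enough within a
compact set of strictly feasible channels. Their proof follows the Lyapunov
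function of \cite{Boyd}, which measures the distance to the optimal primal-dual
pair. It therefore has to establish that the primal solution, the optimal
multipliers and the ADMM update are all continuous in the channel. This takes a
stability theorem for parametric programs, a spectral radius criterion from
power control, and up-link down-link duality.

We are not aware of another proof of this theorem. The general results for
time-varying averaged operators in \cite{Sim,DSB} assume a bound on the motion
of the fixed points and, in the absence of contraction, control a time average
of the residual. The analysis in \cite{MJ19} allows an occasional loss of strong
convexity, but does not treat moving constraints.

In this paper we follow the step that the algorithm takes rather than its
distance to the optimum. Strict feasibility keeps the iterates bounded, however
fast the channel changes. When the channel changes slowly, a step of nearly
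maximal length must almost equal the many steps that precede it, and in a
bounded region this forces the step to be short. A short step, in turn,
certifies that the iterate is nearly optimal. The optima of two different
channels are never compared, so the continuity analysis is not needed.

The individual devices are known. The variable $\y$ and the optimality condition
used below appear in \cite[Appendix~A]{MJ}. The form in which we write the
iteration is that of Spingarn's partial inverse method \cite{Spingarn}; see also
\cite{EB}. Bounding dual iterates by means of a Slater point is familiar from
subgradient and online methods \cite{NO,NY}. He and Yuan \cite{HY} added the
optimality conditions of consecutive iterations to show that the steps of static
ADMM do not grow. The end of Lemma~\ref{lem:step} is a discrete version of the
argument for Landau's inequality \cite{Landau}, and the convex combination in
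Section~\ref{sec:feas} is Robinson's \cite{Robinson}. Our contribution is to
combine these into a proof of the tracking theorem. None of the cited results is
assumed.

Section~\ref{sec:problem} states the problem, the algorithm and the theorem.
Section~\ref{sec:tracking} proves the theorem from three elementary properties
of the feasible sets, which are verified in Section~\ref{sec:feas}.
Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:problem}

The model is that of \cite{MJ}. There are $B$ base stations with $N_T$ antennas
each, and $K$ single antenna users. User $k$ has noise variance $\sigma_k^2>0$
and SINR target $\gamma_k>0$, and is served by base station $b(k)$ with the
beam-former $\mathbf{w}_k\in\mathbb{C}^{N_T}$. The channel from base station $m$
to user $k$ is $\mathbf{h}_{mk}\in\mathbb{C}^{N_T}$. The matrices $\W$ and $\Hm$
collect all beam-formers and all channels. Norms are Euclidean (Frobenius), and
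$\ip{\cdot}{\cdot}$ is the associated real inner product. With
\[
a_k\triangleq\mathbf{h}_{b(k)k}^H\mathbf{w}_k,\qquad
I_{mk}\triangleq\sum_{j\neq k:\,b(j)=m}|\mathbf{h}_{mk}^H\mathbf{w}_j|^2,
\]
the beam-forming problem is to minimize $\|\W\|^2$ subject to
\begin{equation}\label{eq:sinr}
\mathrm{SINR}_k(\W,\Hm)\triangleq
\frac{|a_k|^2}{\sigma_k^2+\sum_{m=1}^B I_{mk}}\geq\gamma_k
\quad\text{for all }k.
\end{equation}
A channel is \emph{strictly feasible} if some $\W$ satisfies all these
inequalities strictly. As in \cite{MJ}, the phases of the optimal beam-formers
$\W^\star$ are fixed by taking every $a_k$ real and positive.

To distribute the problem, each amplitude $\sqrt{I_{mk}}$ with $m\neq b(k)$ is
given two real copies: $t_{mk}^{(m)}$ at the base station that causes the
interference, and $t_{mk}^{(b(k))}$ at the one that serves user $k$. In cone
form, the local constraints are
\begin{subequations}\label{eq:local}
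\begin{gather}
\sqrt{\gamma_k}\Big(\sigma_k^2+I_{b(k)k}
+\!\!\sum_{m\neq b(k)}\!\!\big(t_{mk}^{(b(k))}\big)^2\Big)^{1/2}
\!-\operatorname{Re}a_k\leq0,\label{eq:local1}\\
\sqrt{I_{mk}}-t_{mk}^{(m)}\leq0,\label{eq:local2}
\end{gather}
\end{subequations}
for all $k$ and $m\neq b(k)$. Let $\tv$ collect all copies, write $\x=(\W,\tv)$,
let $g(\x,\Hm)$ be the largest of the left-hand sides in \eqref{eq:local}, and
put\footnote{To impose $t_{mk}^{(b(k))}\geq0$ as well, include
$-t_{mk}^{(b(k))}$ in the maximum. The proofs are unchanged.}
\[
\cC(\Hm)\triangleq\{\x \mid g(\x,\Hm)\leq0\}.
\]
Each left-hand side is the norm of an affine function of $\x$ minus a
real-linear function of $\x$, with coefficients that are real-affine in $\Hm$.
Hence $g$ is convex in $\x$, and Lipschitz in $(\x,\Hm)$ on bounded sets.

Let $\E$ be the matrix that duplicates each entry of a vector
$\btau=(\tau_{mk})$ into the two corresponding positions of $\tv$. The
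orthogonal projection $\Pm\triangleq\E\E^\dagger$ replaces both copies by their
mean, and $\Qm\triangleq\mathbf{I}-\Pm$ measures their disagreement. We call
$\x$ \emph{consistent} if $\Qm\tv=\mathbf{0}$. Every consistent point of
$\cC(\Hm)$ satisfies \eqref{eq:sinr}. Conversely, setting both copies equal to
$\sqrt{I_{mk}}$ extends $\W^\star$ to a consistent point
$\x^\star=(\W^\star,\tv^\star)$ of $\cC(\Hm)$. Thus $\x^\star$ minimizes
$\|\W\|^2$ over the convex set of consistent points of $\cC(\Hm)$, and
$\W^\star$ is unique.

Algorithm~\ref{alg:admm} is the algorithm of \cite{MJ}, with the sub-problems of
all base stations written as one. Both the objective and the constraints in
step~\ref{step:x} separate over the base stations. For a feasible channel the
minimizer exists and is unique, by strong convexity.

\begin{algorithm}
\caption{ADMM with one iteration per channel}\label{alg:admm}
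\begin{algorithmic}[1]
\State Fix $\rho>0$. Choose $\btau^{[0]}$ and $\bnu^{[0]}$ with
$\E^T\bnu^{[0]}=\mathbf{0}$. For $i=1,2,\dots$, perform the following steps.
\State Let $\x^{[i]}=(\W^{[i]},\tv^{[i]})$ minimize over $\cC(\Hm^{[i]})$
\label{step:x}
\[
\|\W\|^2+\ip{\bnu^{[i-1]}}{\tv-\E\btau^{[i-1]}}
+\tfrac{\rho}{2}\|\tv-\E\btau^{[i-1]}\|^2.
\]
\State Exchange copies and set $\btau^{[i]}=\E^\dagger\tv^{[i]}$.
\State Set $\bnu^{[i]}=\bnu^{[i-1]}+\rho(\tv^{[i]}-\E\btau^{[i]})$.
\end{algorithmic}
\end{algorithm}

The usual SOCP also contains the constraints $\operatorname{Im}a_k=0$. Leaving
them out does not change the iterates. Indeed, if $\x\in\cC(\Hm)$ and $a_k$ is
not real, multiply $\mathbf{w}_k$ by $(\operatorname{Re}a_k)/a_k$. This preserves
$\tv$ and $\operatorname{Re}a_k$, increases no interference term, and strictly
lowers $\|\W\|$, so $\x$ is not the minimizer.

From here on, a \emph{constant} may depend on $\rho$, on the set $\cH$ below and
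on the fixed system parameters. It may not depend on $i$, $\delta$, the channel
sequence or the initialization.

\begin{theorem}\label{thm:main}
Let $\cH$ be a compact set of strictly feasible channels. There is a constant
$\kappa>0$ with the following property. If $\delta>0$ and the channels
$\Hm^{[i]}\in\cH$ satisfy $\|\Hm^{[i]}-\Hm^{[i-1]}\|\leq\delta$ for all $i\geq1$,
then Algorithm~\ref{alg:admm} yields
\begin{align}
\limsup_{i\to\infty}\|\W^{[i]}-\W^{[i]\star}\|^2
&\leq\kappa\delta^{1/4},\label{eq:main1}\\
\liminf_{i\to\infty}\mathrm{SINR}_k(\W^{[i]},\Hm^{[i]})
&\geq\gamma_k-\kappa\delta^{1/4}\label{eq:main2}
\end{align}
for all $k$, where $\W^{[i]\star}$ is optimal for $\Hm^{[i]}$. The bound
\eqref{eq:main2} also holds if each inter-cell term $I_{mk}$ in the SINR is
replaced by the square of either of its copies in $\tv^{[i]}$.
\end{theorem}

Given tolerances $\epsilon_1,\epsilon_2>0$, the choice
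$\delta=(\min\{\epsilon_1,\epsilon_2\}/\kappa)^4$ bounds the limiting error by
$\epsilon_1$ and the limiting SINR loss by $\epsilon_2$. This is
\cite[Theorem~1]{MJ}. The last sentence of Theorem~\ref{thm:main} covers the
versions of the SINR used in that statement and in \cite[Appendix~B]{MJ}.

\section{Tracking with ADMM}\label{sec:tracking}

We use the following properties, which are proven in the next section. There are
constants $r,M>0$ such that, for all $\Hm\in\cH$:
\begin{itemize}
\item[(P1)] $\cC(\Hm)$ contains the closed ball of radius $r$ around a consistent
point $\bar\x=(\bar\W,\bar\tv)$ with $\|\bar\x\|\leq M$.
\item[(P2)] $\|\tv\|\leq M(\|\W\|+\|\Qm\tv\|)$ for all $(\W,\tv)\in\cC(\Hm)$.
\end{itemize}
Further, for each $R>0$ there is an $L>0$ such that, for all $\Hm,\Hm'\in\cH$:
\begin{itemize}
\item[(P3)] If $\x=(\W,\tv)\in\cC(\Hm)$ and $\|\x\|\leq R$, then $\x$ is within
$L\|\Hm-\Hm'\|$ of a point of $\cC(\Hm')$, and within $L\|\Qm\tv\|$ of a
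consistent point of $\cC(\Hm)$.
\end{itemize}

Define the state $\y^{[i]}\triangleq\E\btau^{[i]}-\bnu^{[i]}/\rho$, and let
\[
\dv^{[i]}\triangleq\y^{[i-1]}-\y^{[i]},\qquad
\p^{[i]}\triangleq\y^{[i-1]}-\tv^{[i]}.
\]
Completing the square shows that step~\ref{step:x} minimizes
$\|\W\|^2+\frac{\rho}{2}\|\tv-\y^{[i-1]}\|^2$ over a convex set. Its first-order
optimality condition is
\begin{equation}\label{eq:vi}
\tfrac{2}{\rho}\ip{\W^{[i]}}{\W^{[i]}-\W}\leq\ip{\p^{[i]}}{\tv^{[i]}-\tv}
\end{equation}
for all $(\W,\tv)\in\cC(\Hm^{[i]})$. The other two steps read
$\E\btau^{[i]}=\Pm\tv^{[i]}$ and $\bnu^{[i]}=\bnu^{[i-1]}+\rho\Qm\tv^{[i]}$.
Hence $\Pm\bnu^{[i]}=\mathbf{0}$ for all $i$, so that
$\Qm\y^{[i-1]}=-\bnu^{[i-1]}/\rho$ and
\begin{equation}\label{eq:swap}
\y^{[i]}=\Pm\tv^{[i]}+\Qm\p^{[i]},\qquad
\dv^{[i]}=\Qm\tv^{[i]}+\Pm\p^{[i]}.
\end{equation}
In particular, $\|\Qm\tv^{[i]}\|\leq\|\dv^{[i]}\|$. As $\Pm$ and $\Qm$ are
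complementary orthogonal projections, any two vectors $\p,\tv$ satisfy
\begin{equation}\label{eq:id}
\ip{\p}{\tv}=\ip{\Qm\tv+\Pm\p}{\Pm\tv+\Qm\p}.
\end{equation}
Applied to $\p^{[i]}$ and $\tv^{[i]}-\tv$, this gives
\begin{equation}\label{eq:idc}
\ip{\p^{[i]}}{\tv^{[i]}-\tv}=\ip{\dv^{[i]}}{\y^{[i]}-\tv}
\quad\text{if }\Qm\tv=\mathbf{0}.
\end{equation}

The proof consists of three uses of \eqref{eq:vi}. The first shows that the
iterates are bounded, the second that the steps $\dv^{[i]}$ become short, and the
third that a short step implies a small error.

\begin{lemma}\label{lem:bounded}
There is a constant $R$ such that, for any channel sequence in $\cH$ and any
initialization, $\x^{[i]}$, $\y^{[i]}$, $\p^{[i]}$ and $\dv^{[i]}$ have norm at
most $R$ for all sufficiently large $i$.
\end{lemma}

\begin{proof}
We omit the superscript $[i]$ and put $S\triangleq\|\W\|+\|\p\|+\|\dv\|$. By (P2)
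and \eqref{eq:swap}, $\|\tv\|\leq MS$, and all four vectors have norm at most
$(M+1)S$. It is therefore enough to bound $S$.

Take $\bar\x$ from (P1) for the channel $\Hm^{[i]}$. Evaluate \eqref{eq:vi} at
$(\bar\W,\bar\tv+r\p/\|\p\|)$, or at $\bar\x$ if $\p=\mathbf{0}$. By
\eqref{eq:idc},
\[
\tfrac{2}{\rho}\ip{\W}{\W-\bar\W}+r\|\p\|\leq\ip{\dv}{\y-\bar\tv}.
\]
Since $\y^{[i-1]}=\y+\dv$ and $\|\bar\x\|\leq M$, it follows that
\begin{align}
&\|\y^{[i-1]}\|^2-\|\y\|^2=\|\dv\|^2+2\ip{\dv}{\y}\notag\\
&\quad\geq\|\dv\|^2-2M\|\dv\|
+\tfrac{4}{\rho}\big(\|\W\|^2-M\|\W\|\big)+2r\|\p\|\notag\\
&\quad\geq2rS-c_1,\label{eq:drift}
\end{align}
where completing the squares gives $c_1=(M+r)^2+(M+\rho r/2)^2/\rho$.

Let $c_2\triangleq(M+1)(c_1+1)/(2r)$. If $\|\y\|>c_2$, then $2rS-c_1>1$. Thus in
every case
\[
\|\y^{[i]}\|^2\leq\max\{c_2^2,\ \|\y^{[i-1]}\|^2-1\}.
\]
Once $i-1\geq\|\y^{[0]}\|^2$ we therefore have $\|\y^{[i-1]}\|\leq c_2$, and
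\eqref{eq:drift} gives $2rS\leq c_1+c_2^2$.
\end{proof}

We fix this $R$ and the corresponding $L$ from (P3).

\begin{lemma}\label{lem:step}
There is a constant $c$ such that, under the hypotheses of
Theorem~\ref{thm:main},
\[
D\triangleq\limsup_{i\to\infty}\|\dv^{[i]}\|\leq c\,\delta^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $i$ be large. By (P3), $\x^{[i-1]}$ is within $L\delta$ of $\cC(\Hm^{[i]})$.
So \eqref{eq:vi} holds at the point $\x^{[i-1]}$ after adding
$(1+2/\rho)RL\delta$ to its right-hand side. The same is true with $i$ and $i-1$
interchanged. Adding the two inequalities, with $c_3\triangleq4(1+2/\rho)RL$,
gives
\begin{align*}
0&\leq\tfrac{2}{\rho}\|\W^{[i]}-\W^{[i-1]}\|^2\\
&\leq\ip{\p^{[i]}-\p^{[i-1]}}{\tv^{[i]}-\tv^{[i-1]}}+c_3\delta/2.
\end{align*}
By \eqref{eq:swap} and \eqref{eq:id}, the inner product equals
\[
\ip{\dv^{[i]}-\dv^{[i-1]}}{\y^{[i]}-\y^{[i-1]}}
=\ip{\dv^{[i-1]}-\dv^{[i]}}{\dv^{[i]}}.
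\]
The inequality can thus be rewritten as
\begin{equation}\label{eq:mono}
\|\dv^{[i]}-\dv^{[i-1]}\|^2\leq\|\dv^{[i-1]}\|^2-\|\dv^{[i]}\|^2+c_3\delta.
\end{equation}
Summing over $j$ consecutive indices and using the Cauchy--Schwarz inequality,
we obtain, for each fixed $j$ and all large $i$,
\[
\|\dv^{[i]}-\dv^{[i-j]}\|^2\leq
j\big(\|\dv^{[i-j]}\|^2-\|\dv^{[i]}\|^2\big)+j^2c_3\delta.
\]
Now let $i\to\infty$ along a subsequence on which $\|\dv^{[i]}\|\to D$; note that
$D\leq R$. Along it, the term in parentheses has upper limit at most $0$, so
$\|\dv^{[i]}-\dv^{[i-j]}\|$ has upper limit at most $j\sqrt{c_3\delta}$. For any
fixed $n\geq1$, the telescoping identity
\[
n\,\dv^{[i]}=\y^{[i-n]}-\y^{[i]}+\sum_{j=0}^{n-1}\big(\dv^{[i]}-\dv^{[i-j]}\big)
\]
then gives
\[
D\leq\frac{2R}{n}+\frac{n-1}{2}\sqrt{c_3\delta}.
\]
Taking $n=\lceil\delta^{-1/4}\rceil$ proves the lemma with $c=2R+\sqrt{c_3}/2$.
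\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $i$ be large and omit the superscript $[i]$. By (P3) there is a consistent
$\x'=(\W',\tv')\in\cC(\Hm)$ with
\[
\|\x'-\x\|\leq L\|\Qm\tv\|\leq L\|\dv\|\leq LR.
\]
Every version of $\mathrm{SINR}_k$ in the theorem is at least $\gamma_k$ at
$\x'$. Each is a smooth function of $(\x,\Hm)$, because its denominator is at
least $\sigma_k^2$, and is therefore Lipschitz on bounded sets. Its value at $\x$
is thus at least $\gamma_k-c_4\|\dv\|$ for a constant $c_4$.

Since $\W'$ satisfies \eqref{eq:sinr}, optimality gives
\[
\|\W^\star\|\leq\|\W'\|\leq\|\W\|+L\|\dv\|,
\]
and (P2) gives $\|\tv^\star\|\leq M(1+L)R$. Evaluating \eqref{eq:vi} at the
consistent point $\x^\star$ and using \eqref{eq:idc}, we get
\begin{align*}
\|\W-\W^\star\|^2
&=2\ip{\W}{\W-\W^\star}+\|\W^\star\|^2-\|\W\|^2\\
&\leq\rho\ip{\dv}{\y-\tv^\star}+(2+L)RL\|\dv\|\\
&\leq c_5\|\dv\|
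\end{align*}
for a constant $c_5$. Lemma~\ref{lem:step} now yields \eqref{eq:main1} and
\eqref{eq:main2} with $\kappa=c\max\{c_4,c_5\}$.
\end{proof}

\section{Feasibility analysis}\label{sec:feas}

It remains to verify the three properties. They concern only the constraints, and
involve neither the algorithm nor the optimal solutions.

\begin{lemma}
If $\cH$ is a compact set of strictly feasible channels, then (P1)--(P3) hold.
\end{lemma}

\begin{proof}
(P1) Given $\Hm\in\cH$, take beam-formers that satisfy \eqref{eq:sinr} strictly
and rotate their phases so that every $a_k>0$. Give both copies of each
$\sqrt{I_{mk}}$ a common, slightly larger value. This produces a consistent point
at which $g(\cdot,\Hm)<0$. By continuity of $g$, the same point retains half of
this margin for all channels near $\Hm$. Finitely many such neighborhoods cover
$\cH$. Hence there are constants $\mu,M>0$ such that every $\Hm\in\cH$ has a
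consistent $\bar\x$ with
\begin{equation}\label{eq:slater}
g(\bar\x,\Hm)\leq-\mu,\qquad\|\bar\x\|\leq M.
\end{equation}
If $\ell_0>0$ is a Lipschitz constant of $g$ on $\{\|\x\|\leq M+1\}\times\cH$,
then (P1) holds with $r=\min\{1,\mu/\ell_0\}$.

(P2) By \eqref{eq:local1},
$\sqrt{\gamma_k}\,|t_{mk}^{(b(k))}|\leq\|\Hm\|\,\|\W\|$. The other copy
$t_{mk}^{(m)}$ differs from this one by at most $\sqrt2\|\Qm\tv\|$. As $\cH$ is
bounded, (P2) follows after enlarging $M$.

(P3) Suppose that $\|\z\|\leq R$ and $g(\z,\Hm)\leq\eta$, where $\eta\geq0$. By
convexity and \eqref{eq:slater},
\[
\frac{\mu\z+\eta\bar\x}{\mu+\eta}\in\cC(\Hm).
\]
This point is within $\eta(R+M)/\mu$ of $\z$, and it is consistent if $\z$ is.
Let $\ell$ be a Lipschitz constant of $g$ on $\{\|\x\|\leq R\}\times\cH$. For the
first claim, apply the construction to the channel $\Hm'$, with $\z=\x$ and
$\eta=\ell\|\Hm-\Hm'\|$. For the second, apply it to the channel $\Hm$, with
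$\z=(\W,\Pm\tv)$ and $\eta=\ell\|\Qm\tv\|$, noting that $\|\z-\x\|=\|\Qm\tv\|$.
Both claims hold with $L=1+\ell(R+M)/\mu$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The tracking theorem of Maros and Jald\'en follows from the optimality condition
of one ADMM step and a uniform margin of strict feasibility. The proof also gives
two refinements. The admissible channel variation is the same for all
initializations, whereas the one constructed in \cite{MJ} depends on the initial
value of the Lyapunov function. Moreover, it can be taken proportional to the
fourth power of the tolerance. We do not claim that this exponent is the best
possible. As the algorithm is unchanged, we refer to \cite[Section~V]{MJ} for
numerical experiments.

\end{document}
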